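# Approximate Low-Rank Tensor Learning with Dimension-Free Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trace norm regularized tensor learning is intractable, but generalized conditional gradient solves it approximately, with a factor that grows with the dimensions of the tensor. We give a guarantee that depends only on the amount of data. Fix the order $K\ge3$, and let the loss be smooth, convex, bounded below, and a function of $m$ entries in arbitrary positions. In polynomial time per iteration we obtain the factor $O(m^{e_K+\varepsilon})$, where $e_3=3/14$ and $e_K<5/11$ for every $K$. The factor multiplies only the regularizer and does not enter the $O(1/t)$ error term. The proof combines a recursive decomposition of the observation pattern with a semidefinite relaxation on small boxes.

## 1 Introduction

Yu, Cheng and Zhang [1] proposed to learn a low-rank tensor by minimizing $f=\ell+\lambda\|\cdot\|_{\rm tr}$, a loss plus the tensor trace norm. They ran generalized conditional gradient (GCG) [2, 3] with an $\alpha$-approximate subroutine for the spectral norm. Their main theorem states that
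$$f(W_{t+1})-f(W)/\alpha\le 4C/(t+2)\qquad\text{for all }W,$$
with $C$ depending on $\alpha$ among other things. For dimensions $I_1\le\dots\le I_K$, their subroutine gives $1/\alpha=\prod_{k\le K-2}I_k^{1/2}$.

Two refinements are known. Bach [4] showed that the factor need only multiply the regularizer. Sphere coverings reduce the factor to $O(\prod_{k\le K-2}(I_k/\log I_k)^{1/2})$ [5, 6]. The recent account [7] still lists $n^{(K-2)/2}$, up to logarithms, as the best guarantee for arbitrary $n\times\dots\times n$ tensors.

However, these bounds ignore how little of the tensor the loss may see. In tensor completion the gradient has only $m$ nonzero entries. Its largest entry already approximates the spectral norm within $\sqrt m$, whatever the dimensions. Combining this observation with the known subroutines gives exponents that tend to $1/2$ as the order grows (see Section 3).

Our main contribution is a factor $O(m^{5/11})$ for every fixed order and every observation pattern, with smaller exponents at low orders. We first reduce an arbitrary pattern to polynomially many boxes. On each box we use a relaxation that loses an exponent $3/8$ per mode. Neither step alone keeps the exponent of $m$ away from $1/2$.

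The second step needs a bound on Kronecker powers of a tensor in terms of its Kronecker square. Multiplicativity under such pairing is the subject of the recent preprint [8]; see also the appendix of [9]. We do not claim that principle as new, and we include a proof of the real version we need. Sum-of-squares relaxations were brought to tensor completion by Barak and Moitra [10], who bound the prediction error under random sampling. Our guarantee concerns the objective $f$, and assumes neither randomness nor incoherence.

## 2 Trace Norm and Learning from $m$ Entries

For $T\in\mathbb R^{I_1\times\dots\times I_K}$ write $T(x_1,\dots,x_K)=\langle T,x_1\circ\dots\circ x_K\rangle$. The spectral norm $\|T\|_{\rm sp}$ is the maximum of this form over unit vectors, and $\|\cdot\|_{\rm tr}$ is the dual norm. We study
$$\min_W\ f(W)=\ell(W)+\lambda\|W\|_{\rm tr},\qquad\lambda>0,\tag{1}$$
where $\ell$ depends only on the entries in a known set $\Omega$ of size $m$. Let $P_\Omega$ set all other entries to zero. Taking $\Omega$ to be all entries covers a general loss.

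A *box* $Q$ is a product of index sets, one per mode. Restriction to a box, written $T|_Q$, does not increase the spectral norm. If $Q$ has side lengths $h_1\le\dots\le h_K$, its *weight* is
$$w(Q)=(h_1\cdots h_{K-2})^{3/8}.$$

A *pseudo-expectation of level $d$* is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $2d$ in $(x_1,\dots,x_K)$ such that
$$\tilde{\mathbb E}1=1,\qquad\tilde{\mathbb E}q^2\ge0,\qquad\tilde{\mathbb E}(1-\|x_k\|^2)q^2\ge0$$
whenever the degrees allow. Let $s_d(T)$ be the maximum of $\tilde{\mathbb E}\,T(x_1,\dots,x_K)$ over these functionals. For fixed $d$ this is a semidefinite program of polynomial size, and point evaluations show that $s_d(T)\ge\|T\|_{\rm sp}$.

Our exponents are defined by $e_2=0$ and
$$\frac1{e_K}=\frac{K-1}{(K-2)e_{K-1}+1}+\frac8{3(K-2)}.\tag{2}$$
Thus $e_3=3/14$ and $e_4=30/103$. By induction $e_K<5/11$ for all $K$, since $e_{K-1}\le5/11$ gives
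$$\frac1{e_K}\ge\frac{11}5-\frac{66}{25K+5}+\frac8{3K-6}>\frac{11}5.$$

## 3 Approximate Generalized Conditional Gradient

We use the following form of GCG. The parameter $\rho$ is the approximation factor of the subroutine, Algorithm 2 below.

> **Algorithm 1: GCG for problem (1).**
> Set $W_1=0$ and $M_1=0$. For $t=1,2,\dots$:
> 1. Apply Algorithm 2 to $G_t=\nabla\ell(W_t)$ to obtain $Z_t$.
> 2. Choose $\theta,\eta\ge0$ to minimize $\ell(\theta W_t-\eta Z_t)+\lambda\rho(\theta M_t+\eta)$.
> 3. Set $W_{t+1}=\theta W_t-\eta Z_t$ and $M_{t+1}=\theta M_t+\eta$.

**Theorem 1.** *Fix $K\ge3$ and $\varepsilon>0$, and let $I_1\le\dots\le I_K$. Let $\ell$ be convex and bounded below, have an $L$-Lipschitz gradient in Frobenius norm, and depend only on a known set of $m$ entries. Then for all $t\ge1$ and all $W$,*
$$f(W_{t+1})\le\ell(W)+\rho\lambda\|W\|_{\rm tr}+\frac{8L\|W\|_{\rm tr}^2}{t},$$
*where*
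$$\rho=C_{K,\varepsilon}\,m^\varepsilon\min\big\{m^{e_K},\ (I_1\cdots I_{K-2})^{3/8}\big\}.$$
*Each iteration uses one gradient, one convex search in two variables, and time $m^{O_{K,\varepsilon}(1)}$.*

For $\ell\ge0$, this implies the trace norm guarantee of [1] with $1/\alpha$ replaced by $\rho$. The error constant is now independent of the factor. The subroutine rests on two propositions, and all proofs are in the appendix.

**Reducing the Pattern to Boxes.** A large value of a sparse tensor is always witnessed on a box from a short list. The list depends only on the pattern.

**Proposition 2.** *Fix $K\ge2$ and $\varepsilon>0$. From any set $\Omega$ of $m$ entries one can compute, in time $m^{O_K(1)}$, a family $\mathcal F$ of boxes with sides at most $m$, such that every $T$ supported on $\Omega$ satisfies*
$$\|T\|_{\rm sp}\le C_{K,\varepsilon}\,m^{e_K+\varepsilon}\max_{Q\in\mathcal F}\frac{\|T|_Q\|_{\rm sp}}{w(Q)}.$$

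The same proof works with $1/2$ in place of $3/8$ in the weight, which is the weight matching the subroutine of [1]. The exponent is then $(K-2)/(2K-2)$, and it tends to $1/2$. We therefore need a better subroutine on each box.

**Approximating the Spectral Norm on a Box.**

**Proposition 3.** *For $K\ge2$ and $\varepsilon>0$ there are constants $d,C$ such that every $T\in\mathbb R^{I_1\times\dots\times I_K}$ satisfies*
$$s_d(T)\le CN^\varepsilon(I_1\cdots I_{K-2})^{3/8}\|T\|_{\rm sp},\qquad N=I_1\cdots I_K.$$

**Assembling the Subroutine.** Add to $\mathcal F$ the smallest box containing $\Omega$. For $Q\in\mathcal F$, let $\mathcal K_Q$ consist of the tensors $\tilde{\mathbb E}\,x_1\circ\dots\circ x_K$, where $\tilde{\mathbb E}$ has level $d$ and each $x_k$ is supported on the $k$-th side of $Q$.

Every box has at most $m^K$ entries. By Proposition 3 and duality, for suitable constants $d,C_1$, every element of $\mathcal K_Q$ has trace norm at most $C_1m^{\varepsilon/2}w(Q)$. Hence
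$$\mathcal C=\operatorname{conv}\bigcup_{Q\in\mathcal F}\frac{\mathcal K_Q}{C_1m^{\varepsilon/2}w(Q)}$$
lies in the unit ball of the trace norm. Conversely, apply Proposition 2 with $\varepsilon/2$, or use the added box. For a large enough constant in $\rho$,
$$\max_{Z\in(\rho/2)\mathcal C}\langle G,Z\rangle\ge\|G\|_{\rm sp}\qquad\text{for all }G\text{ supported on }\Omega.\tag{3}$$

> **Algorithm 2: Subroutine for a gradient $G$ supported on $\Omega$.**
> Find a feasible $Z$ attaining at least half of
> $$\max\{\langle G,Z\rangle:\ Z\in(\rho/2)\mathcal C,\ \|P_\Omega Z\|_F\le1\},$$
> and return $2Z$.

## 4 Applications

**Low-rank Tensor Completion.** Take $\ell(W)=\|P_\Omega(W-Y)\|_F^2$ in format $n\times\dots\times n$, with arbitrary $\Omega$ and $Y$. The table compares the factors, omitting constants, logarithms and $\varepsilon$.

| Order | Factor of [1, 5, 6] | Theorem 1 | Theorem 1 at $m=n^{K/2}$ |
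|---|---|---|---|
| 3 | $n^{1/2}$ | $\min\{m^{3/14},n^{3/8}\}$ | $n^{9/28}$ |
| 4 | $n$ | $\min\{m^{30/103},n^{3/4}\}$ | $n^{60/103}$ |
| $K$ | $n^{(K-2)/2}$ | at most $m^{5/11}$ | at most $n^{5K/22}$ |

For dense tensors there is conditional evidence that polynomial time cannot approximate the spectral norm much better than $n^{(K-2)/4}$ [7]. Our factor is polynomially below that level when $m\le n^c$ with $c<(K-2)/(4e_K)$.

**Limitations.** The result is specific to the tensor trace norm, and we do not claim that the exponents are optimal. The level $d$ is a very large constant, so the algorithm is not practical. It returns the entries of $W_t$, not a CP factorization. When $I_1\cdots I_{K-2}$ is smaller than every power of $m$, the term $m^\varepsilon$ can make the earlier bounds preferable.

## Appendix: Proofs

### A.1 Proof of Theorem 1

The program in Algorithm 2 is semidefinite. Its variables are one unnormalized pseudo-expectation per box, with total mass at most one. It has polynomial size and all moments are bounded by one. Uniform measures on small centered cubes give a strictly feasible point with inverse polynomial margin.

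By (3) and separation, every tensor of trace norm at most one agrees on $\Omega$ with a point of $(\rho/2)\mathcal C$. Apply this to a rank-one maximizer for $G$. It shows that the optimum is at least $\|G\|_{\rm sp}\ge\|G\|_F/\sqrt m$. Thus Algorithm 2 runs in polynomial time, and
$$\langle G_t,Z_t\rangle\ge\|G_t\|_{\rm sp},\qquad\|Z_t\|_{\rm tr}\le\rho,\qquad\|P_\Omega Z_t\|_F\le2.\tag{4}$$

The rest follows the analysis of greedy methods with free relaxation [11]. The search in Algorithm 1 has a minimizer because $\ell$ is bounded below and $\lambda>0$. (If $M_t=0$ then $W_t=0$ and $\theta$ is irrelevant.)

Put $\Phi_t=\ell(W_t)+\lambda\rho M_t$, which is nonincreasing. By (4), $\|W_t\|_{\rm tr}\le\rho M_t$, so $f(W_t)\le\Phi_t$. Optimality under a common rescaling of $(\theta,\eta)$ gives
$$\langle G_t,W_t\rangle+\lambda\rho M_t=0,$$
and this also holds at $t=1$.

Fix $W$, and set $\kappa=\|W\|_{\rm tr}$ and $\delta_t=\Phi_t-\ell(W)-\lambda\rho\kappa$. Convexity yields
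$$\delta_t\le-\langle G_t,W\rangle-\lambda\rho\kappa\le\kappa(\|G_t\|_{\rm sp}-\lambda\rho).$$
Taking $\theta=1$, smoothness and (4) give, for every $\eta\ge0$,
$$\delta_{t+1}\le\delta_t-\eta(\|G_t\|_{\rm sp}-\lambda\rho)+2L\eta^2.$$
Hence $\delta_{t+1}\le\delta_t-\delta_t^2/(8L\kappa^2)$ whenever $\delta_t>0$. While the gaps stay positive, $1/\delta_t$ grows by at least $1/(8L\kappa^2)$ per step. Therefore $\delta_{t+1}\le8L\kappa^2/t$. ∎

### A.2 Proof of Proposition 2

Discard the indices that $\Omega$ does not use, so every dimension is at most $m$. We use induction on $K$. For $K=2$, take the whole box, which has weight one.

Let $K\ge3$. The *degree* of an index is the number of entries of $\Omega$ in its slice. In each mode, group the indices into classes with degrees in $(2^{j-1},2^j]$. A *cell* is a product of one class from each mode. Let $\mathcal F$ contain:

- all cells;
- all single entries of $\Omega$;
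- for each slice, the boxes given by induction for its pattern, with the fixed index as an extra side of length one.

The extra side does not change the weight. There are at most $Km$ slices, so the construction takes polynomial time.

Scale $T$ so that $\|T|_Q\|_{\rm sp}\le w(Q)$ for all $Q\in\mathcal F$. Then its entries have absolute value at most one. By induction, a slice of degree at most $D$ has spectral norm at most $C'D^{e+\varepsilon}$, where $e=e_{K-1}$ and $C'\ge1$.

Fix a cell whose degrees in mode $k$ lie in $(\Delta_k/2,\Delta_k]$. Let $S$ be the restriction of $T$ to it, and put $\Delta=(\prod_k\Delta_k)^{1/K}\le2m$. The $k$-th side is at most $2m/\Delta_k$. The geometric mean of the $K-2$ shortest sides is at most that of all sides, so
$$\|S\|_{\rm sp}\le(2m/\Delta)^\gamma,\qquad\gamma=3(K-2)/8.\tag{5}$$

For a second bound, take unit vectors $x_1,\dots,x_K$. Sort the coordinates of each by decreasing magnitude, and split them into consecutive groups of sizes $1,2,4,\dots$. This writes $x_k$ as a sum of at most $1+\log_2m$ pieces. For each piece there is a number $A_k$ such that it has at most $A_k$ nonzero coordinates, all of magnitude at most $A_k^{-1/2}$.

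Choose one piece $y_k$ per mode. Put $v=|S(y_1,\dots,y_K)|$ and $A=(\prod_kA_k)^{1/K}$. Summing over the slices of mode $k$ gives
$$v\le C'A_k^{1/2}\Delta_k^{e+\varepsilon}.$$
At most $A_k\Delta_k$ entries contribute to $v$, so also
$$v\le A_k\Delta_kA^{-K/2}.$$
Taking geometric means over $k$,
$$v\le C'A^{1/2}\Delta^{e+\varepsilon},\qquad v\le\Delta A^{-(K-2)/2}.$$
Multiply the $(K-2)$-th power of the first inequality by the second. This cancels $A$ and gives $v\le C'\Delta^{\xi+\varepsilon}$, where $\xi=((K-2)e+1)/(K-1)$. Summing over the pieces,
$$\|S\|_{\rm sp}\le C'(1+\log_2m)^K\Delta^{\xi+\varepsilon}.\tag{6}$$

By (2), $1/e_K=1/\xi+1/\gamma$, and hence
$$\min\{(2m/\Delta)^\gamma,\Delta^\xi\}\le(2m)^{e_K}.$$
Use the better of (5) and (6) on each of the at most $(2+\log_2m)^K$ cells. This gives $\|T\|_{\rm sp}=O(m^{e_K+2\varepsilon})$. Renaming $\varepsilon$ completes the induction. ∎

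### A.3 Kronecker Powers

Let $T^{\boxtimes j}$ be the $j$-th Kronecker power of $T$. It has order $K$, and its $k$-th mode is $(\mathbb R^{I_k})^{\otimes j}$. Define
$$a(T)=\sup_j\|T^{\boxtimes j}\|_{\rm sp}^{1/j}.$$

**Lemma 4.** $\ a(T)^2\le2^{K/2}\|T^{\boxtimes2}\|_{\rm sp}\le2^{K/2}(I_1\cdots I_{K-2})^{1/2}\|T\|_{\rm sp}^2$.

The proof uses reflection positivity, in the spirit of [12], and the standard integral formula for the symmetric subspace [13].

*Proof.* Assume $T\ne0$.

*Second inequality.* Let $Y_k$ be matrices of unit Frobenius norm, with rows $y_{k,i}$. For $\mathbf i=(i_1,\dots,i_{K-2})$, let $T_{\mathbf i}$ be the corresponding matrix slice, and put $T'_{\mathbf i}=T(y_{1,i_1},\dots,y_{K-2,i_{K-2}},\cdot,\cdot)$. Then
$$T^{\boxtimes2}(Y_1,\dots,Y_K)=\sum_{\mathbf i}\operatorname{tr}(T_{\mathbf i}^\top Y_{K-1}T'_{\mathbf i}Y_K^\top)\le\|T\|_{\rm sp}^2\prod_{k\le K-2}\sum_i\|y_{k,i}\|.$$
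Each sum on the right is at most $\sqrt{I_k}$.

*First inequality.* Fix $r\ge2$, and label the factors of $T^{\boxtimes2r}$ by slots $s^+,s^-$ for $1\le s\le r$. A *reflection* splits the slots into a left and a right half and matches the two halves. We use the following reflections, with left slots written first:

- $R_0$ matches $s^+\leftrightarrow s^-$ for all $s$.
- $R_{st}$, for $s\ne t$, matches $s^+\leftrightarrow t^-$, $s^-\leftrightarrow t^+$, and $q^+\leftrightarrow q^-$ for $q\ne s,t$.

Each reflection displays a vector of $(\mathbb R^{I_k})^{\otimes2r}$ as a square matrix.

We first build a vector $P_k$ that is positive definite under all these reflections. Take a finite set of positive definite Hermitian matrices that spans $\mathbb C^{I_k\times I_k}$ and is closed under complex conjugation. Let $P_k$ be the average of $S^{\otimes r}$ over this set, with the row and column of the $s$-th factor in slots $s^+$ and $s^-$. It is real. Under $R_0$ its matrix is the average of $S^{\otimes r}$. Under $R_{st}$ it is the average of
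$$\operatorname{vec}(S)\operatorname{vec}(S)^*\otimes S^{\otimes(r-2)}.$$
Both averages are positive definite, the second because the matrices $S$ span.

Let $F(X)=T^{\boxtimes2r}(X_1,\dots,X_K)$ for unit vectors $X_k$, and let $J(X)=\prod_k|\langle P_k,X_k\rangle|$. Fix a reflection. From a singular value decomposition $X_k=U\Sigma V^\top$, set
$$A_k=U\Sigma^{1/2},\quad B_k=V\Sigma^{1/2},\quad X_k'=A_kA_k^\top,\quad X_k''=B_kB_k^\top.$$
Both $X'_k$ and $X''_k$ are unit vectors. We have $F(X)=\tau^\top(\bigotimes_kX_k)\tau$, where $\tau$ is $T^{\boxtimes r}$ viewed as a vector. So Cauchy–Schwarz gives
$$F(X)^2\le F(X')F(X''),\tag{7}$$
$$\langle P_k,X_k\rangle^2=\langle P_k^{1/2}A_k,P_k^{1/2}B_k\rangle^2\le\langle P_k,X'_k\rangle\langle P_k,X''_k\rangle.\tag{8}$$

By (7), if $X$ maximizes $F$ then so do $X'$ and $X''$. Moreover $J(X')>0$. Now choose, among the maximizers of $F$, an $X$ that maximizes $J$. For every reflection,
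$$0<J(X)^2\le J(X')J(X'')\le J(X)^2.$$
Thus (8) is an equality for every $k$. Since $P_k$ is invertible, $A_k$ and $B_k$ are proportional, and $X_k$ is a symmetric matrix.

So $X_k$ is invariant under the slot involutions of $R_0$ and of every $R_{st}$. Their composition exchanges the pairs $(s^+,s^-)$ and $(t^+,t^-)$. Hence $X_k$ lies in the symmetric subspace of $(\mathbb C^{I_k\times I_k})^{\otimes r}$.

The projector onto that subspace is $D_k\int Y^{\otimes r}(Y^{\otimes r})^*\,dY$, where $dY$ is the uniform probability measure on the complex unit sphere and $D_k\le(r+1)^{I_k^2}$ is the dimension. Thus $X_k$ is a combination of powers $Y^{\otimes r}$ with total absolute weight at most $D_k$.

Splitting into real and imaginary parts gives $|T^{\boxtimes2}(Y_1,\dots,Y_K)|\le2^{K/2}\|T^{\boxtimes2}\|_{\rm sp}$ for complex unit $Y_k$. Therefore
$$\|T^{\boxtimes2r}\|_{\rm sp}\le\Big(\prod_kD_k\Big)\big(2^{K/2}\|T^{\boxtimes2}\|_{\rm sp}\big)^r.$$
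Finally, $\|T^{\boxtimes j}\|_{\rm sp}^{2i}\le\|T^{\boxtimes2ij}\|_{\rm sp}$. Take $r=ij$ and let $i\to\infty$. ∎

### A.4 Proof of Proposition 3

By Lemma 4, it suffices to prove the following. The dimensions need not be sorted here.

**Lemma 5.** *For $K\ge2$ and $\varepsilon>0$ there are constants $d,C$ such that, for every $T$,*
$$s_d(T)\le CN^\varepsilon a(T)\prod_{k\le K-2}I_k^{1/8}.$$

We use four standard properties of pseudo-expectations. Each holds once the level is large enough in terms of the degrees involved. Below, those degrees depend only on $K$ and $\varepsilon$.

1. Cauchy–Schwarz holds for vectors of polynomials.
2. If $\tilde{\mathbb E}g\ge0$ for all pseudo-expectations of level $d$, then $\tilde{\mathbb E}gq^2\ge0$ at level $d+\deg q$. Indeed, reweighting by $q^2$ and normalizing gives a pseudo-expectation. The case $\tilde{\mathbb E}q^2=0$ follows by mixing in a point evaluation and taking a limit.
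3. Let $\phi_k$ be polynomial maps with $\tilde{\mathbb E}(1-\|\phi_k\|^2)q^2\ge0$ for all $q$ of the required degree. Substituting $\phi_k$ for $x_k$ gives a pseudo-expectation of lower level. This applies to $\phi_k=x_k^{\otimes B}$, since $1-\|x\|^{2B}=(1-\|x\|^2)\sum_{i<B}\|x\|^{2i}$.
4. The product of two copies of $\tilde{\mathbb E}$ is a pseudo-expectation in $(x,x')$, because tensor products of positive semidefinite forms are positive semidefinite. We denote it by $\tilde{\mathbb E}$ too.

*Proof of Lemma 5.* For $K=2$, the polynomial $\frac12\|T\|_{\rm sp}(\|x_1\|^2+\|x_2\|^2)-T(x_1,x_2)$ is a sum of squares, so $s_1(T)\le a(T)$.

Let $K\ge3$ and $T\ne0$, and use induction on $K$. Fix a power of two $p\ge\max\{1,1/\varepsilon\}$, and put $B=2^{K+1}p$.

**Step 1: small moments imply a small value.** Put $\beta_k=\|\tilde{\mathbb E}x_k^{\otimes B}\|_F^{1/B}$. We claim that
$$\tilde{\mathbb E}\,T(x)\le2N^\varepsilon a(T)\prod_{k\le K-2}I_k^{1/4}\beta_k.\tag{9}$$

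Let $\Sigma_k=\mathrm{Id}/I_k$ for $k\le K-2$. For the last two modes, let $\Sigma_k=\frac12(\tilde{\mathbb E}x_kx_k^\top+\mathrm{Id}/I_k)$. All these matrices have trace at most one, so
$$\Big\|\Big(\bigotimes_k\Sigma_k^{1/4}\Big)T\Big\|_F^2=T^{\boxtimes2}(\Sigma_1^{1/2},\dots,\Sigma_K^{1/2})\le a(T)^2.$$
Write $u_k=x_k^\top\Sigma_k^{-1/2}x_k'$ and $h=\prod_{k\le K-2}u_k$. Cauchy–Schwarz for the Frobenius inner product gives
$$(\tilde{\mathbb E}\,T(x))^2\le a(T)^2\Big\|\tilde{\mathbb E}\bigotimes_k\Sigma_k^{-1/4}x_k\Big\|_F^2=a(T)^2\,\tilde{\mathbb E}[h\,u_{K-1}u_K].\tag{10}$$

For $k\in\{K-1,K\}$, let $\mu_i$ be the eigenvalues of $\tilde{\mathbb E}x_kx_k^\top$. Then
$$\tilde{\mathbb E}u_k^2=\sum_i\frac{2\mu_i^2}{\mu_i+1/I_k}\le2.$$
Also $2N\|x_K\|^2\|x_K'\|^2-u_K^2$ is a sum of squares, so $\tilde{\mathbb E}[h^{2p}u_K^2]\le2N\,\tilde{\mathbb E}h^{2p}$. Repeated Cauchy–Schwarz now yields
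$$\tilde{\mathbb E}[h^2u_K^2]\le(\tilde{\mathbb E}u_K^2)^{1-1/p}\big(\tilde{\mathbb E}[h^{2p}u_K^2]\big)^{1/p}\le2N^{1/p}(\tilde{\mathbb E}h^{2p})^{1/p}.$$

Pad the product $h$ with ones to $2^K$ factors, and apply Cauchy–Schwarz repeatedly. Since $\tilde{\mathbb E}\langle x_k,x_k'\rangle^B=\beta_k^{2B}$, we get
$$(\tilde{\mathbb E}h^{2p})^{1/(2p)}\le\prod_{k\le K-2}(\tilde{\mathbb E}u_k^B)^{1/B}=\prod_{k\le K-2}I_k^{1/2}\beta_k^2.$$
Consequently
$$\tilde{\mathbb E}[h\,u_{K-1}u_K]\le\big(\tilde{\mathbb E}u_{K-1}^2\cdot\tilde{\mathbb E}[h^2u_K^2]\big)^{1/2}\le2N^{1/(2p)}\prod_{k\le K-2}I_k^{1/2}\beta_k^2.$$
With (10), this proves (9).

**Step 2: partial gradients have small moments.** Let $g_k(x)\in\mathbb R^{I_k}$ be $T$ contracted with all $x_l$, $l\ne k$. Let $d'$ and $C'\ge2$ be the constants of the lemma for order $K-1$, and put
$$U=C'N^\varepsilon a(T)\prod_{k\le K-2}I_k^{1/8}.$$

Fix $k\le K-2$ and a unit vector $X\in(\mathbb R^{I_k})^{\otimes B}$. Contracting mode $k$ of $T^{\boxtimes B}$ with $X$ gives a tensor $T_X$ of order $K-1$. It has at most $N^B$ entries, and $a(T_X)\le a(T)^B$. Property 3 and the induction hypothesis give
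$$\langle X,\tilde{\mathbb E}g_k^{\otimes B}\rangle=\tilde{\mathbb E}\,T_X\big((x_l^{\otimes B})_{l\ne k}\big)\le s_{d'}(T_X)\le(UI_k^{-1/8})^B.$$
Thus every pseudo-expectation of large enough level satisfies
$$\|\tilde{\mathbb E}g_k^{\otimes B}\|_F^{1/B}\le UI_k^{-1/8}.\tag{11}$$

**Step 3: replace the variables by partial gradients.** For $d\ge K$, let $\sigma_d^2$ be the maximum of $\tilde{\mathbb E}\|g_k\|^2$ over all modes $k$ and all pseudo-expectations of level $d$. The sequence $\sigma_d$ is positive and nonincreasing, and $s_d(T)\le\sigma_d\le\|T\|_F$.

We claim that for each $d$ there is $D\ge d$, depending only on $d,K,\varepsilon$, such that
$$\sigma_D\le\sigma_d^{1-c}U^c,\qquad c=2^{1-K}.\tag{12}$$
This is immediate if $\sigma_d\le U$, so assume $\sigma:=\sigma_d>U$.

By properties 2 and 3, the substitution $x_k\leftarrow g_k(x)/\sigma$ turns a pseudo-expectation into another one of lower level. Suppose the value $\tilde{\mathbb E}\,T(x)$ is $v$ before the substitution. Afterwards it is
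$$\tilde{\mathbb E}\|g_k\|^2/\sigma\ge v^2/\sigma.$$

Start from a mode $k_0$ and a pseudo-expectation of level $D$ attaining $\sigma_D$. Substitute in mode $k_0$, which gives the value $\sigma_D^2/\sigma$. Then substitute in modes $1,\dots,K-2$ in turn. The final value is at least
$$\sigma(\sigma_D/\sigma)^{2^{K-1}}.$$

Take $D$ so large that Steps 1 and 2 apply at every stage. For $k\le K-2$, the moments of $x_k$ do not change after its last substitution. So (11), applied just before that substitution, gives $\beta_k\le I_k^{-1/8}U/\sigma\le I_k^{-1/8}$ at the end. By (9), the final value is at most $U$. This proves (12).

Finally, $\sigma_K/U\le\|T\|_F/\|T\|_{\rm sp}\le\sqrt N$. Applying (12) $j$ times gives a level $d$ with
$$s_d(T)\le\sigma_d\le U\,N^{(1-c)^j/2}.$$
Choose $j$ with $(1-c)^j\le2\varepsilon$, and rename $\varepsilon$. This proves Lemma 5, and with it Proposition 3. ∎

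## References

[1] Y. Yu, H. Cheng, and X. Zhang. Approximate low-rank tensor learning. 2014.

[2] X. Zhang, Y. Yu, and D. Schuurmans. Accelerated training for matrix-norm regularization: A boosting approach. *NIPS*, 2012.

[3] Z. Harchaoui, A. Juditsky, and A. Nemirovski. Conditional gradient algorithms for norm-regularized smooth convex optimization. arXiv:1302.2325.

[4] F. Bach. Convex relaxations of structured matrix factorizations. arXiv:1309.3117.

[5] A. M.-C. So. Deterministic approximation algorithms for sphere constrained homogeneous polynomial optimization problems. *Mathematical Programming*, 129:357–382, 2011.

[6] S. He, H. Hu, B. Jiang, and Z. Li. Approximating tensor norms via sphere covering: Bridging the gap between primal and dual. arXiv:2302.14219.

[7] R. Tang, Y. Han, and A. R. Zhang. From reverse detection–estimation gaps to computational lower bounds for norm approximation. arXiv:2604.00966.

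[8] Exact multiplicativity under conjugate pairing: QMA(k) parallel repetition, channel norms, and entanglement. arXiv:2612.47141.

[9] Conditional entanglement of mutual information is dimension-independent faithful. arXiv:2612.41308.

[10] B. Barak and A. Moitra. Noisy tensor completion via the sum-of-squares hierarchy. arXiv:1501.06521.

[11] V. N. Temlyakov. Greedy approximation in convex optimization. *Constructive Approximation*, 41:269–296, 2015.

[12] J. Fröhlich, R. Israel, E. H. Lieb, and B. Simon. Phase transitions and reflection positivity. I. *Communications in Mathematical Physics*, 62:1–34, 1978.

[13] A. W. Harrow. The church of the symmetric subspace. arXiv:1308.6595.
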